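# Sharp Limits on the Determination of Effective Excitatory and Inhibitory Conductances by Somatic Clamp in Passive Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intercept method of Li, Zhang, Zhou and Cai recovers effective excitatory and inhibitory conductances from somatic clamp to first order in the input strength. We determine how far it can be improved in passive compartmental neurons. The controlling quantity is the *deficit* $D$, the amount by which the two measured conductances together exceed the slope of the current-voltage line. For tonic inputs of any strength, we find the exact interval of effective conductances compatible with the slope, the intercepts and two constants of the neuron. One of these constants is a threshold $D_*$. Over tonic inputs with $D\le\delta D_*$, where $\delta\le1$, the worst relative error of the intercept method is exactly $\delta$. The smallest worst-case error of any somatic method is exactly $\delta/(2-\delta)$. This holds even if the method knows the neuron, records without noise, and uses arbitrary clamp waveforms and arbitrary constant reversal potentials. At $\delta=1$, no such method determines the conductance within a finite factor. For transient inputs with a bounded decay rate, the same threshold governs the peak conductance recorded under clamp with one input type isolated. Finally, for weak inputs of unrestricted location and time course, an error of second order is unavoidable. On a two-branch neuron it persists even if one receptor type can be completely blocked.

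## Introduction

Statements about the balance of excitation and inhibition usually rest on recordings from the soma. The experimenter holds the soma at several potentials $V$ and fits the synaptic current by a line, $I_{\rm syn}=-kV+b$. The traditional analysis reads $k$ as the total conductance. Because the electrode does not control the dendrites, this analysis can fail badly [1, 2].

Li, Zhang, Zhou and Cai [3] proposed to measure instead the *effective conductance*
$$G_q^{\rm eff}=\frac{C\,dV/dt+G_LV}{\varepsilon_q-V},\qquad q=E,I. \tag{1}$$
Here $V$ is the response of the unclamped soma to the input of type $q$ alone, $\varepsilon_q$ is the reversal potential, and $C$ and $G_L$ are the capacitance and leak of the point description. Potentials are relative to rest. Their *intercept method* discards the slope, varies a reversal potential, and solves $b=\varepsilon_Ea_E+\varepsilon_Ia_I$ for $a_E$ and $a_I$. They showed that $a_q=G_q^{\rm eff}$ to first order in the input strength, and left higher orders for future study.

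The method has been tested in pyramidal cells [4], and later work addresses local conductances as well [5]. Simulations show that concurrent excitation and inhibition distort each other's clamp currents [6, 7]. We know of no sharp error bound for the method at finite input strength, and of no lower bound covering all clamp protocols. It is therefore unclear whether the remaining error belongs to the method or to somatic recording itself.

We answer this question for passive neurons. The discarded slope turns out to control the error, through the deficit
$$D=a_E+a_I-k .$$
For tonic inputs we first derive the exact range of $G_q^{\rm eff}$ allowed by the current-voltage data (Result 1). We then construct inputs that no somatic protocol distinguishes. They show that the worst-case relative error at a given bound on $D$ cannot be reduced by as much as a factor of two (Result 2). The same construction gives a second-order lower bound for weak pulses (Result 3), and a variant survives the block of one receptor type (Result 4). Last, we treat pulse trains of arbitrary strength (Result 5).

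## Methods

*The passive neuron model*

A neuron is a finite connected network of compartments $x$, with the soma at $x=0$ and at least one dendritic compartment. Its potential obeys
$$c\,\frac{dv}{dt}+Av=e\,(\varepsilon_E-v)+i\,(\varepsilon_I-v)+I_{\rm inj}\mathbf 1_0 . \tag{2}$$
Products of vectors are componentwise, $\mathbf 1_y$ is the unit vector at $y$, and $\langle\cdot,\cdot\rangle$ is the Euclidean pairing. The capacitances $c$ are positive. The matrix $A$ is symmetric, its off-diagonal entries are minus the axial conductances, and its row sums are the leak conductances $\ell\ge0$. Each dendritic subtree leaving the soma has some leak.

An *input* is a pair $(e,i)$ of bounded nonnegative synaptic conductances, with total $g=e+i$. It is *tonic* if it is constant in time. We always take the unique solution that is bounded on the whole time axis.

We take $G_L$ in Eq. 1 to be the resting input conductance, so that the point description is exact at steady state. Another choice would multiply all tonic values of Eq. 1 by a known constant.

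At steady state, a uniform cable segment is exactly equivalent to one axial conductance and two leaks. Our tonic formulas therefore also hold for continuous cable trees with finitely many point synapses, including the ball-and-stick neuron of [3].

*Somatic methods*

A *somatic method* knows all passive parameters and may replay the unknown input in any number of trials. In each trial it chooses constants $\varepsilon_E,\varepsilon_I$, imposes any somatic voltage or current waveform, and records the other somatic variable without noise. Its choices may be adaptive. Two inputs are *indistinguishable* if they give the same recording in every such trial.

*Steady-state identities*

For tonic $g\ge0$, let $K_g$ be the inverse of the dendritic block of $A+\operatorname{diag}g$, extended by zero at the soma. It is symmetric and has nonnegative entries. Let $\varphi_g>0$ solve $(A+g)\varphi_g=0$ on the dendrites with $\varphi_g(0)=1$, and put $z_g=K_g\ell$. We omit the subscript when $g=0$. Then $G_L=\langle\ell,\varphi\rangle$.

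Applying $A+h$ or $A+g$ to both sides verifies
$$\varphi_h-\varphi_g=K_h\big((g-h)\varphi_g\big),\qquad z_h-z_g=K_h\big((g-h)z_g\big), \tag{3}$$
$$\varphi_g+z_g+K_gg=1 . \tag{4}$$
In particular $z=1-\varphi$. For dendritic $y$ we also have
$$p(y)K_g(x,y)\le p(x)K_g(y,y)\qquad\text{for }p=1,\ \varphi_g,\ z_g . \tag{5}$$
Indeed, $p-p(y)K_g(\cdot,y)/K_g(y,y)$ vanishes at $y$, is nonnegative at the soma, and is a supersolution elsewhere. It is therefore nonnegative by the maximum principle.

Define the transfer conductance $T_y$ and the *threshold* $D_*$ by
$$T_y=\frac{\varphi(y)}{K(y,y)},\qquad D_*=\min_{y\ne0}\,z(y)T_y>0 .$$

## Results

**What the slope and the intercepts measure**

For a possibly time-dependent $g$ and a bounded source $F$, let $w=\mathcal K_gF$ solve $cw'+(A+g)w=F$ on the dendrites, with $w=0$ at the soma. The current absorbed by the clamp is
$$J_gF=F_0-\sum_{x\ne0}A_{0x}w_x .$$
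Both operators are causal and preserve positivity. For $F\ge0$, both decrease as $g$ increases.

With the soma held at a constant $V$, Eq. 2 is solved by $v=V\varphi+\mathcal K_g(\varepsilon_Ee+\varepsilon_Ii-Vg\varphi)$. Hence $I_{\rm syn}=G_LV-I_{\rm inj}$ equals $\varepsilon_Ea_E+\varepsilon_Ia_I-kV$ exactly, with
$$a_E=J_ge,\qquad a_I=J_gi,\qquad k=J_g(g\varphi),\qquad D=J_g(gz)\ge0 . \tag{6}$$

For tonic inputs, symmetry of $A$ gives $J_gF=\langle\varphi_g,F\rangle$. By Eq. 3,
$$D(g)=\langle z,g\varphi_g\rangle=\langle\ell,\varphi-\varphi_g\rangle=\langle\varphi,gz_g\rangle<G_L . \tag{7}$$
Moreover $D(g)-D(h)=\langle z_h,(g-h)\varphi_g\rangle$, so $D$ increases with $g$, and
$$D(h+\gamma\mathbf 1_y)=D(h)+\frac{\gamma\,z_h(y)\varphi_h(y)}{1+\gamma K_h(y,y)} . \tag{8}$$
Thus $D_*$ is the smallest deficit obtained by short-circuiting one dendritic site. In particular $D_*\le G_L$.

Let $a_E^0=J_ee$ be the value of $a_E$ when inhibition is removed. For tonic excitation alone and $I_{\rm inj}=0$, Eq. 6 gives $(G_L-D(e))V=a_E^0(\varepsilon_E-V)$. Therefore
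$$G_E^{\rm eff}=\frac{a_E^0}{1-D(e)/G_L}. \tag{9}$$
For a single dendritic site, $e=\gamma\mathbf 1_y$, this becomes
$$\frac1{G_E^{\rm eff}}=\frac1{\gamma\varphi(y)}+\frac1{T_y}-\frac{z(y)}{G_L}. \tag{10}$$
All statements below also hold with $E$ and $I$ exchanged.

**The exact range of the effective conductance**

Write $a=a_E+a_I$ and $\beta=a_I/a$. Let $\eta=1-a_E/G_E^{\rm eff}$ be the relative error of the intercept method.

**Result 1.** *For every passive neuron and every tonic input with $a_E,a_I>0$,*
$$\frac{(a_E-k)_+}{G_L}\ \le\ \eta\ \le\ \beta\min\Big\{1,\frac D{D_*}\Big\}+(1-\beta)\frac D{G_L}. \tag{11}$$
*Conversely, prescribe $a_E,a_I>0$, $0<k\le a$, $G_L>a-k$ and $0<\Delta\le G_L$. Neurons with $D_*\ge\Delta$, under tonic inputs with these data, realize every value in Eq. 11 with $\Delta$ in place of $D_*$, except possibly the endpoints.*

*Proof.* Put
$$\mu_E=e\varphi_g,\quad \mu_I=i\varphi_g,\quad \nu=e\varphi_e,\quad u=K_ee,\quad X=a_E^0-a_E,\quad \xi=X/a_E^0 .$$
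The vectors $\mu_E,\mu_I,\nu$ have total masses $a_E,a_I,a_E^0$. Eqs. 3 and 4 give $\nu\ge\mu_E$, $0\le u\le1$ and $X=\langle u,\mu_I\rangle$. Hence $0\le X\le a_I$ and $0\le\xi\le\beta$. By Eq. 9,
$$\eta=\xi+(1-\xi)\,D(e)/G_L . \tag{12}$$

Now $D(e)=\langle z,\nu\rangle\ge\langle z,\mu_E\rangle\ge(D-a_I)_+=(a_E-k)_+$. This proves the lower bound. The inequalities $\xi\le\beta$ and $D(e)\le D$ prove the upper bound when $D\ge D_*$. For $D<D_*$ we need three further estimates.

*Step 1.* For every $y$,
$$D_*\,u(y)\le\sum_x\min\{z(x),z(y)\}\,\nu_x . \tag{13}$$
This is trivial at the soma. For dendritic $y$, Eqs. 3 and 4 give
$$u=(\varphi-\varphi_e)+(z-z_e)=K\nu+K(ez_e).$$
Eq. 5 gives $T_yK(x,y)\le\varphi(x)$, and Eq. 7 gives $\langle\varphi,ez_e\rangle=\langle z,\nu\rangle$. Consequently
$$D_*u(y)\le z(y)T_yu(y)\le\sum_x z(y)\big[T_yK(x,y)+z(x)\big]\nu_x .$$
The bracket is at most $\varphi(x)+z(x)=1$, so the coefficient of $\nu_x$ is at most $z(y)$. By Eq. 5 with $p=z$, that coefficient is also at most $\varphi(y)z(x)+z(y)z(x)=z(x)$. This proves Eq. 13.

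*Step 2.* We show that
$$\xi\le\beta D/D_* . \tag{14}$$
Let $E(s)$, $I(s)$, $N(s)$ be the masses of $\mu_E,\mu_I,\nu$ on the set $\{z>s\}$. Pairing Eq. 13 with $\mu_I$ gives $D_*X\le\int_0^1NI\,ds$.

The vector $\nu-\mu_E$ is nonnegative with mass $X$, so $N\le E+X$. Using $E\le a_E$ and $X\le a_I$,
$$\frac N{a_E^0}\le\frac{E+X}{a_E+X}\le\frac{E+a_I}{a}.$$
Since $I\le a_I$, we have $I\,(E+a_I)\le a_I(E+I)$. Thus $NI/a_E^0\le\beta(E+I)$. The integral of $E+I$ is $D$ by Eq. 7, which proves Eq. 14.

*Step 3.* We show that
$$\xi D_*+(1-\xi)D(e)\le D . \tag{15}$$
Let $\gamma\to\infty$ in $D(e+\gamma\mathbf 1_y)\ge D(\gamma\mathbf 1_y)$. By Eq. 8,
$$D_*-D(e)\le z_e(y)\varphi_e(y)/K_e(y,y).$$
By Eq. 5, $u(y)\le a_E^0K_e(y,y)/\varphi_e(y)$. Hence $(D_*-D(e))\,u\le a_E^0z_e$ at every site. Pair this with $\mu_I$ and use $\langle z_e,\mu_I\rangle=D-D(e)$. The result is Eq. 15.

Combining Eqs. 12, 15 and 14 with $D_*\le G_L$, we obtain
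$$\eta\le\frac D{G_L}+\xi\Big(1-\frac{D_*}{G_L}\Big)\le\beta\frac D{D_*}+(1-\beta)\frac D{G_L}.$$

*Sharpness.* Choose $H\in[\Delta,G_L]$ with $H>D$. Give the soma the leak $G_L-H$. Let the dendrite be a resistor of conductance $H$ running from the soma to the resting potential. Place compartments at fractions $s<1$ of its length, with the final piece of the resistor serving as the leak of the last compartment. Then
$$z(s)=s,\qquad K(s,s')=\frac{\min(s,s')\,(1-\max(s,s'))}{H},\qquad D_*=H .$$

Choose $0\le s_E\le s_I<1$ with $a_Es_E+a_Is_I=D$, and set
$$\psi=\varphi-a_EK(\cdot,s_E)-a_IK(\cdot,s_I).$$
Since $K(s,s')\le(1-s)s'/H$, we have $\psi\ge\varphi\,(1-D/H)>0$. Place excitation $a_E/\psi(s_E)$ at $s_E$ and inhibition $a_I/\psi(s_I)$ at $s_I$. Then $\varphi_g=\psi$, so the data are as prescribed. Eq. 10 gives
$$\eta=\frac{a_Is_E(1-s_I)}{(1-s_E)H}+\frac{a_Es_E}{G_L}.$$

At $s_E=s_I=D/a$ this equals $\beta D/H+(1-\beta)D/G_L$. As $s_E$ decreases to $(D-a_I)_+/a_E$, either $s_E\to0$ or $s_I\to1$. So $\eta$ moves continuously to $(a_E-k)_+/G_L$. To finish, take $H=\Delta$ if $D<\Delta$, and let $H\downarrow D$ otherwise. ∎

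**Inputs that no somatic method can distinguish**

Result 1 uses only the current-voltage line. Time-varying clamps reveal more, so a lower bound for all methods needs the following criterion.

**Lemma.** *Two inputs with the same total $g(x,t)$ and the same trace $a_E(t)$ are indistinguishable.*

*Proof.* Impose the same somatic voltage on both. The two solutions of Eq. 2 differ by $(\varepsilon_E-\varepsilon_I)\mathcal K_g(e-\tilde e)$. Up to sign, the clamp currents differ by $(\varepsilon_E-\varepsilon_I)J_g(e-\tilde e)=0$. The inputs thus admit the same pairs $(V,I_{\rm inj})$, which also covers current clamp. ∎

The proof uses only linearity and uniqueness, so it applies to continuous cables too.

We now borrow the idea, classical in potential theory, of sweeping a source to the boundary. Fix a dendritic site $y$ and a waveform $\gamma(t)\ge0$. Let $m(t)=J_{\gamma\mathbf 1_y}(\gamma\mathbf 1_y)\ge0$ be the clamp current that this conductance produces per unit driving force. For $0<r\le1$ and $0\le\theta\le1$, define
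$$e_\theta=r\big[\theta\gamma\mathbf 1_y+(1-\theta)m\mathbf 1_0\big],\qquad i_\theta=\gamma\mathbf 1_y+rm\mathbf 1_0-e_\theta . \tag{16}$$
These conductances are nonnegative, and their total does not depend on $\theta$. A conductance on the clamped soma does not affect the dendrites. Hence $a_E=rm$ and $a_I=m$ for every $\theta$, and the whole family is indistinguishable.

**Result 2.** *Fix any passive neuron and $0<\delta\le1$. Consider tonic inputs with $a_E,a_I>0$ and $D\le\delta D_*$. The supremum of the relative error $|\hat G/G_E^{\rm eff}-1|$ is $\delta$ for the intercept method. Its minimum over all somatic methods is*
$$\frac{\delta}{2-\delta},$$
*attained by $\hat G=2a_E/(2-\delta)$. For $\delta=1$, indistinguishable inputs can have an arbitrarily large ratio of effective conductances.*

*Proof.* Result 1 gives $1-\delta\le a_E/G_E^{\rm eff}\le1$. This yields both upper bounds.

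Suppose $\delta<1$. In Eq. 16, let $y$ attain $D_*$, and take $\gamma$ constant with $\gamma K(y,y)=\delta/(1-\delta)$. Then $m=\delta T_y$ and $D=\delta D_*$. At $\theta=0$ the excitation is somatic, so $G_E^{\rm eff}=rm=a_E$. Applying Eq. 10 at $\theta=1$ gives
$$\rho:=\frac{G_E^{\rm eff}(\theta=0)}{G_E^{\rm eff}(\theta=1)}=1-(1-r)\delta-r\delta\frac{D_*}{G_L}. \tag{17}$$

The intercept method errs by $1-\rho$ at $\theta=1$. Any somatic method returns the same value for both inputs, so it errs by at least $(1-\rho)/(1+\rho)$ on one of them. As $r\to0$ we have $\rho\to1-\delta$, which proves both lower bounds. The case $\delta=1$ follows by letting $\delta\uparrow1$ in this construction. ∎

The example is nearly extremal at moderate ratios $r=a_E/a_I$ as well. By Eq. 17, $1-\rho$ lies within $\delta r^2$ of the upper end of Eq. 11.

**The ball-and-stick neuron**

Consider a sealed cable of electrotonic length $L$ and characteristic conductance $G_\infty$. Here $\varphi(y)=\cosh(L-y)/\cosh L$ and $T_y=G_\infty/\sinh y$. Thus $z(y)T_y=G_\infty(\tanh L-\tanh\frac y2)$, and
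$$D_*=G_\infty\big(\tanh L-\tanh\tfrac L2\big).$$
The parameters of [3] give $L\approx0.849$, $G_\infty\approx1.11$ nS, $G_L\approx2.18$ nS and $D_*\approx0.322$ nS. Taking $\delta=0.8$ and $r=1/4$ gives the following pair, with all entries in nS.

| | Excitation | Inhibition | $a_E$ | $a_I$ | $k$ | $G_E^{\rm eff}$ |
|---|---|---|---|---|---|---|
| $\theta=0$ | 0.233 at soma | 6.44 at tip | 0.233 | 0.931 | 0.907 | 0.233 |
| $\theta=1$ | 1.61 at tip | 4.83 at tip, 0.233 at soma | 0.233 | 0.931 | 0.907 | 0.628 |

Every somatic method errs by more than 45% on one of these inputs. Result 1 shows that no tonic input with these data has $G_E^{\rm eff}$ above $0.693$ nS.

**First-order accuracy is optimal for weak inputs**

Let $\omega(t)\ge0$ be a nonzero, continuous, integrable pulse that vanishes for $t\le0$ and tends to zero at infinity. Let $\kappa(t)>0$, for $t>0$, be the response at a dendritic site $y$ to a unit charge injected there, with the soma clamped.

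**Result 3.** *On any passive neuron, take Eq. 16 with $r=1$ and $\gamma=f\omega$, so that all conductances are $O(f)$. For one of $\theta=0,\frac12,1$, any somatic method misestimates $\int G_E^{\rm eff}dt$ by at least*
$$\frac{f^2}{8}\,\varphi(y)\int\omega\,(\kappa*\omega)\,dt-O(f^3).$$

*Proof.* Let $R$ be the response operator of the unclamped resting neuron. Its convolution kernels are nonnegative and integrable. The kernel from $y$ to the soma has integral $\varphi(y)/G_L$.

Under $e_\theta$ alone, $p=v/\varepsilon_E$ solves $p=R(e_\theta(1-p))$. Therefore, in $L^1\cap L^\infty$,
$$p=Re_\theta-R(e_\theta Re_\theta)+O(f^3).$$
The somatic value $p_0$ vanishes at both ends of the time axis, so the capacitive term in Eq. 1 integrates to zero. Hence
$$Q(\theta):=\int G_E^{\rm eff}dt=G_L\int(p_0+p_0^2)\,dt+O(f^3).$$

Put $d=e_1-e_0=\gamma\mathbf 1_y-m\mathbf 1_0$ and $w=\mathcal K_{\gamma\mathbf 1_y}(\gamma\mathbf 1_y)$. By the definition of $m$, the equation $cw'+Aw=d-\gamma w_y\mathbf 1_y$ holds at every compartment, including the soma. Thus $Rd=w+O(f^2)$, where $w_0=0$ and $w_y=f\,\kappa*\omega+O(f^2)$.

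Since $e_\theta$ is affine in $\theta$,
$$\begin{aligned}Q(0)-2Q(\tfrac12)+Q(1)&=\frac{G_L}2\int\Big[(Rd)_0^2-\big(R(d\,Rd)\big)_0\Big]dt+O(f^3)\\&=-\frac{f^2}2\,\varphi(y)\int\omega\,(\kappa*\omega)\,dt+O(f^3).\end{aligned}$$
If one estimate lies within $\epsilon$ of all three values, the left side has modulus at most $4\epsilon$. ∎

One might hope to escape this bound by also blocking inhibition. The block reveals $G_E^{\rm eff}$ directly, but it need not reveal $G_I^{\rm eff}$.

**Result 4.** *Let the soma carry two identical unbranched dendrites, with leak in every compartment. Let $x$ be distal to the dendritic site $y$. There are two tonic inputs of size $O(f)$ that are indistinguishable both with and without a complete block of inhibition, and whose values of $G_I^{\rm eff}$ differ by*
$$f^2K(x,y)\big(\varphi(y)-\varphi(x)\big)+O(f^3),$$
*with a positive leading coefficient.*

*Proof.* On a single branch, define
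$$g^2=f(\mathbf 1_x+\mathbf 1_y),\quad g^1=g^2+f\mathbf 1_y,\quad e^1=f\mathbf 1_x,\quad e^2=\alpha f\mathbf 1_y ,$$
where $\alpha=K_{g^2}(x,y)/K_{g^2}(y,y)\le1$. In both inputs, branch $j$ receives the excitation $e^j$. The totals on the two branches are $(g^1,g^2)$ in the first input and $(g^2,g^1)$ in the second. All inhibitory conductances are then nonnegative, and the inputs coincide under the block.

Without the block, their values of $a_E$ differ by $\langle e^1-e^2,\varphi_{g^1}-\varphi_{g^2}\rangle$. By Eq. 3, the second factor is a multiple of $K_{g^2}(\cdot,y)$, so the choice of $\alpha$ makes this difference zero. Exchanging the two branches does not change any somatic recording. After this exchange in one input, the Lemma applies.

Put $B(p,q)=\langle p,K(\varphi q)\rangle$. Eqs. 3 and 9 give
$$G_I^{\rm eff}=\langle i,\varphi\rangle-B(i,i)+\langle i,\varphi\rangle\langle z,i\varphi\rangle/G_L+O(f^3).$$
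The first and third terms agree for the two inputs. Up to $O(f^3)$, the difference is therefore
$$B(g^1-g^2,e^1-e^2)+B(e^1-e^2,g^1-g^2).$$
Since $\alpha=K(x,y)/K(y,y)+O(f)$, the second summand is $O(f^3)$. The first is $f^2K(x,y)(\varphi(x)-\varphi(y))+O(f^3)$. ∎

**Pulse trains of arbitrary strength**

For transient inputs, the experiments in [4] use $a_E^0(t)$ as the reference conductance. This is the intercept conductance recorded under excitation alone.

Call an input *$\sigma$-persistent* if each of its components satisfies $h(t+s)\ge\exp(-s/\sigma)h(t)$ for all $s\ge0$. Tonic inputs qualify. So does every bounded train of the double-exponential pulses of [3], with $\sigma$ the shortest decay time.

Start the neuron at rest without synaptic input, clamp the soma at rest, and force site $y$ to follow $\exp(-t/\sigma)$ for $t\ge0$. Let $T_y(\sigma)$ be the peak current reaching the soma, and put $D_\sigma=\min_{y\ne0}z(y)T_y(\sigma)$. A sustained unit voltage at $y$ produces the steady current $T_y$. By comparison, $D_\sigma\uparrow D_*$ as $\sigma\to\infty$.

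**Result 5.** *For $\sigma$-persistent inputs on any passive neuron, at every time,*
$$0\le a_E^0(t)-a_E(t)\le\frac{D(t)}{D_\sigma}\,\sup_s a_E^0(s). \tag{18}$$
*If $\sup_tD(t)\le\delta D_*$ with $\delta<1$, then $\sup a_E^0\le\Lambda\sup a_E$, where $\Lambda<\infty$ depends only on the neuron, $\sigma$ and $\delta$. For $\delta=1$, no somatic method determines $\sup a_E^0$ within a finite factor.*

*Proof.* Let $u=\mathcal K_ee$. Then $0\le u\le1$, and $cu'+Au=e(1-u)$ on the dendrites. It follows that $u=\mathcal K_g(e+iu)$, so
$$a_E^0-a_E=J_g(iu)\ge0 .$$

Fix $s\ge0$ and put $\lambda=\exp(-s/\sigma)$. Persistence gives $\lambda e(t)(1-u)\le e(t+s)(1-\lambda u)$. Thus $\lambda u$ is a subsolution of the equation satisfied by $u(\cdot+s)$, and $u(t+s)\ge\lambda u(t)$.

Since $cu'+Au\ge0$, from any time $t_0$ onward $u$ dominates $u_y(t_0)$ times the forced solution defining $T_y(\sigma)$. Therefore $u_y(t_0)T_y(\sigma)\le\sup a_E^0$, which gives $u\le z\sup a_E^0/D_\sigma$. Eq. 18 now follows from $J_g(iz)\le D$.

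Next let $\delta<1$. The deficit $D(t)$ is the axial current into the soma carried by $\mathcal K_g(gz)=z-\mathcal K_g\ell$. It therefore increases with $g$. By Eq. 8, at each dendritic site $y$ a conductance step of some finite size $\gamma_y$ raises $D$ above $\delta D_*$ within some finite time $t_y$. Persistence then forces $g_y<\gamma_y\exp(t_y/\sigma)$ at all times. Hence $g\le M$ on the dendrites, with $M$ independent of the input.

It follows that $a_E\ge J_Me$. A value $e_x(t_0)$ is followed by at least an exponential tail of that height. So $\sup a_E\ge c_1\sup_{x,t}e$, where $c_1>0$ depends only on the neuron, $M$ and $\sigma$. On the other hand, $a_E^0\le J_0e\le n\sup_{x,t}e$, where $n$ is the number of compartments. We may take $\Lambda=n/c_1$.

Finally, the tonic pair in Result 2 has values of $a_E^0$ in the ratio $1-(1-r)\delta$. This tends to zero as $r\to0$ and $\delta\uparrow1$. ∎

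## Discussion

For tonic inputs, the intercept method is close to the best that somatic recording permits. With only a bound on the deficit, a constant rescaling makes it optimal in worst-case relative error. The slope should nevertheless be retained, because Eq. 11 turns it into a guaranteed interval for each effective conductance.

The deficit also accounts exactly for the difference from the traditional method, which returns
$$a_E+\frac{\varepsilon_ID}{\varepsilon_E-\varepsilon_I}\qquad\text{and}\qquad a_I-\frac{\varepsilon_ED}{\varepsilon_E-\varepsilon_I}.$$
For tonic inputs and $\varepsilon_I\le0<\varepsilon_E$, each traditional estimate is at most the intercept estimate, which is at most the effective conductance. The underestimation seen numerically in [3], and derived to first order in [4], thus holds at every strength.

Two older ideas are related to our results. The dependence of shunting on the relative position of synapses is classical [8]. Eq. 16 shows that this position can be hidden from every somatic protocol. In addition, excitation, inhibition and leak act as competing risks for a random walk started at the soma, and Eq. 1 asks what happens when one risk is removed. Such quantities are generally not identifiable [9]. The case $D\ge D_*$ of our upper bound is the analogue of Peterson's bound [10]. Below $D_*$, the electrical structure gives the stronger estimate of Eq. 11.

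The results have several limits. They concern passive membranes, and $D_*$ can be small when a tree has thin terminal branches. The exact constants are for tonic inputs. For pulse trains the threshold is exact, but we do not claim that $D_\sigma$ is optimal at finite $\sigma$, and Result 5 concerns the clamp reference $a_E^0$ rather than Eq. 1. The lower bounds allow both input types to occupy any site, including the soma, and to share a time course. Prior knowledge of location or kinetics, graded antagonists, or a dendritic electrode may therefore permit greater accuracy.
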